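\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\newcommand{\bm}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}

\title{Rigidity Maintenance for Multi-Robot Networks:\\ Sharp Field-of-View Thresholds for Dense Teams\\ and Hardness on Fixed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a network of robots in $\R^3$, each carrying a conical camera, can be kept infinitesimally rigid as it moves.
First, we let the mission dictate every position and allow the controller only to turn the cameras.
We consider connected, sufficiently dense teams that move in general position, with bounded speed and a minimum separation.
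For such teams the critical field of view is $60^\circ$ for angle rigidity and $180^\circ$ for bearing rigidity.
Above the threshold, a causal policy that knows the current positions and selects the initial camera axes maintains rigidity along every such trajectory.
Its turning rates do not depend on the team size and, for angle rigidity, it commands boundedly many cameras per sensing range.
Below the threshold, teams of every size have trajectories on which all continuous steering fails, even with foreknowledge.
The required density is a large constant that depends on the field of view and on the general position assumption.
Second, we fix the directed sensing graph and allow the controller to move the robots.
Deciding whether two configurations can be joined without losing infinitesimal angle rigidity is then PSPACE-complete.
\end{abstract}

\section{Introduction}

A team of robots with cameras can locate its members without external infrastructure, provided that they see enough of one another.
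\textit{Infinitesimal rigidity} is the condition under which the measurements determine the configuration to first order.
Since motion changes both the geometry and the sensing graph, this condition has to be enforced during the mission.
This is the problem of \textit{rigidity maintenance}.

The established approach follows the gradient of a rigidity eigenvalue.
It was developed for distances in \cite{Zelazo} and for bearings in \cite{Schiano}.
Recent variants use barrier functions \cite{Saharsh} or analyze the singular configurations met during a maneuver \cite{Singular}.
These controllers protect rigidity by modifying the motion.
They leave open which missions are compatible with rigidity in the first place.

Presenza, Colombo, Mas and Giribet \cite{Presenza} brought this approach to \textit{angles} measured by cameras with limited range and field of view.
They proved that a non-degenerate framework in $\mathrm{SE}(3)$ is infinitesimally bearing rigid exactly when it is infinitesimally angle rigid and every robot measures two independent bearings.
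They argued that angles therefore leave more freedom to the mission, and illustrated this by simulations with $120^\circ$ cameras.
Their later pose observer \cite{Presenza2} assumes that angle rigidity is maintained.
To our knowledge, it was not known how much freedom can be guaranteed, or what cameras are needed to obtain it.

Our first contribution answers this question for dense teams in general position.
If the field of view exceeds $60^\circ$, angle rigidity can be maintained without altering the motion of any robot, and only boundedly many cameras per sensing range are needed at a time (Theorem \ref{thm:angle}).
Below $60^\circ$, no number of robots suffices.
For bearing rigidity the threshold is $180^\circ$ (Theorem \ref{thm:bearing}).
Thus the two bearings per robot that separate the two notions in \cite{Presenza} triple the required field of view.

The closest result we know is due to Carmi, Katz, Lotker and Ros\'en \cite{Carmi}.
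They showed that $60^\circ$ is the critical aperture for connecting static directional antennas in the plane.
The equilateral triangle is extremal in both problems.
Here the difficulty lies in continuity: a robot must stay localized while its camera turns between targets, and so must any robot that turns to help it.

Our second contribution concerns the opposite situation, in which the graph is fixed and the controller moves the robots.
Deciding whether a goal can be reached without losing angle rigidity is PSPACE-complete (Theorem \ref{thm:pspace}).
Hardness and universality are classical for linkages \cite{Hopcroft,Kapovich}, where specially chosen bar lengths confine the motion.
In our problem no length or angle is prescribed, and the forbidden configurations have measure zero.

Section \ref{sec:prelim} fixes the model and Section \ref{sec:thresholds} states the thresholds and proves the lower bounds.
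Section \ref{sec:steering} constructs the steering policy, Section \ref{sec:fixed} treats fixed graphs, and Section \ref{sec:conclusions} concludes.

\section{Preliminaries and Notation}
\label{sec:prelim}

We use the model of \cite{Presenza} in dimension three.
Robot $i\in\mathcal V=\{1,\dots,N\}$ has position $p_i\in\R^3$, orientation $R_i\in\mathrm{SO}(3)$ and camera axis $u_i=R_ie_1$.
Configurations $\bm p=[p_i]_{i\in\mathcal V}$ are always collision-free.
We write
\[
p_{ij}=p_j-p_i,\qquad d_{ij}=\|p_{ij}\|,\qquad \beta_{ij}=p_{ij}/d_{ij},\qquad P_{ij}=\bm I_3-\beta_{ij}\beta_{ij}^\top .
\]
In a directed sensing graph $\mathcal G=(\mathcal V,\mathcal E)$, robot $i$ \textit{sees} $j$ if $(i,j)\in\mathcal E$.
Cameras with range $\rho_r$ and field of view $\phi$ induce the edge set
\begin{equation}
\mathcal E=\{(i,j): i\ne j,\ d_{ij}<\rho_r,\ \angle(u_i,\beta_{ij})<\phi/2\}.
\label{eq:camera}
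\end{equation}

A \textit{twist} is an infinitesimal similarity $X(x)=w+\kappa x+\omega\times x$, with $w,\omega\in\R^3$ and $\kappa\in\R$.
A twist that vanishes at two points is a rotation about the line through them.
Hence a twist that vanishes at three non-collinear points is zero.
The \textit{dilation} about $c$ is the twist $x\mapsto x-c$.
A velocity $\bm v=[v_i]_{i\in\mathcal V}$ \textit{agrees with} $X$ on $Q\subseteq\mathcal V$ if $v_i=X(p_i)$ for all $i\in Q$.

\subsection{Angle Rigidity}

If $i$ sees $j$ and $k$, it measures $\beta_{ij}^\top\beta_{ik}$.
The corresponding row of the angle rigidity matrix $A_{\mathcal G}(\bm p)$ is given by
\begin{equation}
A_{ijk}\bm v=\beta_{ik}^\top\frac{P_{ij}}{d_{ij}}(v_j-v_i)+\beta_{ij}^\top\frac{P_{ik}}{d_{ik}}(v_k-v_i).
\label{eq:row}
\end{equation}

\begin{definition}
A framework $(\mathcal G,\bm p)$ is infinitesimally angle rigid (IAR) if every $\bm v\in\operatorname{Null}A_{\mathcal G}(\bm p)$ agrees with a twist on $\mathcal V$.
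\end{definition}

For $N\ge3$, this means that the \textit{angle rigidity eigenvalue}, the eighth smallest eigenvalue of $A_{\mathcal G}^\top A_{\mathcal G}$, is positive.
The property is open in $\bm p$ and is preserved by adding edges.

A set of robots is \textit{rich} if no nonzero polynomial of degree at most two vanishes at all their positions.
The next lemma is a form of the classical fact that critical surfaces for camera motion are quadrics \cite{Maybank}.
It is proved in the Appendix.

\begin{lemma}
\label{lem:rich}
Let $S$ be rich and let $\bm v\in\operatorname{Null}A_{\mathcal G}(\bm p)$.
\begin{enumerate}
\item[(a)] If a twist $X$ and a point $c$ satisfy $X(p_j)\times(p_j-c)=0$ for all $j\in S$, then $X$ is a multiple of the dilation about $c$.
\item[(b)] If $i$ sees all of $S$ and $\bm v$ agrees with a twist $X$ on $S$, then $v_i=X(p_i)$. Moreover, $v_j-X(p_j)$ is parallel to $p_{ij}$ for every $j$ seen by $i$.
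\item[(c)] If two robots $i,k$ see all of $S$ and no robot of $S$ is collinear with them, then $\bm v$ agrees with a twist on $S\cup\{i,k\}$.
\end{enumerate}
\end{lemma}

\subsection{Bearing Rigidity}

Velocities $v_i$ and angular velocities $\omega_i$ preserve the body-frame bearings $R_i^\top\beta_{ij}$ when
\begin{equation}
P_{ij}(v_j-v_i-\omega_i\times p_{ij})=0\quad\text{for all }(i,j)\in\mathcal E.
\label{eq:bearing}
\end{equation}

\begin{definition}
A framework is infinitesimally bearing rigid (IBR) if, in every solution of \eqref{eq:bearing}, $\bm v$ agrees with a twist on $\mathcal V$ and every $\omega_i$ equals the rotational part $\omega$ of that twist.
\end{definition}

We use the following part of \cite[Theorem 1]{Presenza}, which needs no non-degeneracy assumption.

\begin{proposition}
\label{prop:relation}
In an IBR framework with $N\ge2$, every robot sees at least two others.
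An IAR framework in which every robot measures two linearly independent bearings is IBR.
\end{proposition}
\begin{proof}
A robot with at most one bearing can spin without changing it, while all others rest.
For the second claim, a solution of \eqref{eq:bearing} annihilates \eqref{eq:row}, so $\bm v$ agrees with a twist.
Then $(\omega_i-\omega)\times p_{ij}=0$ on every edge, and two independent bearings give $\omega_i=\omega$.
\end{proof}

\section{Field-of-View Thresholds for Angle and Bearing Rigidity}
\label{sec:thresholds}

Here and in Section \ref{sec:steering}, the graph is given by \eqref{eq:camera} and the trajectory $\bm p(t)$ is imposed by the mission.
Fix an integer $m\ge11$ and put $\rho=\rho_r/15$.
A configuration is in \textit{general position} if no three robots are collinear and every set of $m$ robots is rich.

\begin{definition}
Given $V,\delta>0$ and $N_0\ge2$, a trajectory is $N_0$-admissible if:
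\begin{enumerate}
\item[(A1)] each $p_i$ is $V$-Lipschitz, and all distances are at least $\delta$;
\item[(A2)] the configuration is always in general position;
\item[(A3)] at all times, the closed ball of radius $\rho$ about each robot contains at least $N_0$ robots, and the graph joining robots at distance at most $\rho$ is connected.
\end{enumerate}
\end{definition}

Some condition like (A2) is unavoidable, since a coplanar team with $N\ge4$ is never IAR.
It holds along the whole of a generic trajectory.

\begin{proposition}
\label{prop:generic}
If $\bm p(t)$ is a smooth trajectory, then for almost every $\bm c\in\R^{3N}$ the configuration $\bm p(t)+\bm c$ is in general position for all $t$.
\end{proposition}
\begin{proof}
Collinearity of three points has codimension two.
The $m$-tuples lying on a quadric form a semialgebraic set of dimension at most $9+2m\le3m-2$.
So the excluded set is a finite union of manifolds of dimension at most $3N-2$.
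Its translates by $-\bm p(t)$ sweep out a set of measure zero.
\end{proof}

A \textit{steering policy} knows $V$ and $\delta$ and selects the initial axes.
At periodic sampling times it reads the current positions and axes.
It then commands continuous turns of some cameras for the next period, with no knowledge of the future motion.

\begin{theorem}[Angle rigidity]
\label{thm:angle}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\phi>\pi/3$ and $0<\varepsilon\le\min\{1/10,(\phi-\pi/3)/8\}$.
There are $N_0=O(m\varepsilon^{-2})$ and a steering policy that keeps the framework IAR at all times along every $N_0$-admissible trajectory.
Its angular speeds are $O(m\varepsilon^{-3}V/\delta)$.
At any time it commands $O(m\varepsilon^{-2})$ cameras in any ball of radius $\rho_r$, and the other cameras may point anywhere.
All implied constants are absolute.
\item[(b)] Let $\phi<\pi/3$ and $N\ge4$.
There is a smooth trajectory on $[0,1]$, in general position and with team diameter less than $\rho$, along which no continuous choice of axes keeps the framework IAR.
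\end{enumerate}
\end{theorem}

\begin{theorem}[Bearing rigidity]
\label{thm:bearing}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\phi>\pi$.
There are $N_0$ and $C$, depending only on $\phi$ and $m$, and a steering policy that keeps the framework IBR at all times along every $N_0$-admissible trajectory.
It commands all cameras, with angular speeds at most $CV/\delta$.
\item[(b)] Let $\phi<\pi$ and $N\ge4$.
There is a smooth trajectory on $[0,1]$, in general position and with team diameter less than $\rho$, along which no continuous choice of axes keeps the framework IBR.
\end{enumerate}
\end{theorem}

For suitable $V$ and $\delta$, the trajectories in parts (b) are $N_0$-admissible whenever $N\ge N_0$.
Hence no density assumption lowers either threshold.

\begin{proof}[Proof of parts (b)]
Let $\psi=\pi/3$ for Theorem \ref{thm:angle} and $\psi=\pi$ for Theorem \ref{thm:bearing}, and put $\eta=(\psi-\phi)/3$.
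Take unit vectors $a,b$ at angle $\psi$, and let $C_a,C_b$ be the open spherical caps of radius $\eta$ about them.
Robot $1$ rests at the origin.
The others start in $C_a$ and travel to $C_b$ one at a time.
They move smoothly on the unit sphere, without collisions, and stay within $\eta$ of a shortest arc from $a$ to $b$.
This trajectory has two properties.
\begin{enumerate}
\item[(i)] All but at most one of the bearings $\beta_{1i}$ lie in $C_a\cup C_b$. All lie in $C_a$ at the start and in $C_b$ at the end.
\item[(ii)] If $\psi=\pi/3$, then $\angle(\beta_{i1},\beta_{ik})>\phi$ for distinct $i,k\ne1$.
\end{enumerate}
Indeed, the triangle $1ik$ is isosceles with apex angle at most $\pi/3+2\eta$, so its base angles are at least $\pi/3-\eta$.
By compactness, (i) and (ii) survive a small perturbation.
Use Proposition \ref{prop:generic} to obtain general position, and then scale the trajectory down.

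Robot $1$ must always see at least two robots.
For bearing rigidity this is Proposition \ref{prop:relation}.
For angle rigidity, (ii) says that no camera sees robot $1$ together with another robot.
If robot $1$ saw at most one robot, no row \eqref{eq:row} would involve $v_1$.
A motion of robot $1$ alone is not a twist, so the framework would not be IAR.

By (i), the axis $u_1$ is therefore always at angle less than $\phi/2+\eta$ from $a$ or from $b$.
These two open caps are disjoint.
The axis starts in the first and ends in the second, contradicting continuity.
\end{proof}

\begin{remark}
Theorem \ref{thm:angle}(a) needs some lower bound on the team size.
At a regular tetrahedron with $\phi\le70^\circ$, each camera sees at most two robots.
At most four angles are then measured, whereas five are required.
\end{remark}

\section{Rigidity Maintenance by Camera Steering}
\label{sec:steering}

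At each sampling time the policy freezes the configuration and builds a new assignment of who looks at whom.
It passes from the old assignment to the new one through rigid intermediate assignments, before the robots have moved appreciably.

\subsection{Tasks and Locked Sets}

A \textit{task} of robot $i$ is a set of other robots that $i$ is required to see.
A family of tasks defines a directed graph $\mathcal G$.
It \textit{locks} $Q\subseteq\mathcal V$ if, at every configuration in general position, every $\bm v\in\operatorname{Null}A_{\mathcal G}$ agrees with a twist on $Q$.
Thus locking does not depend on the current positions.
We have four rules.
\begin{enumerate}
\item[(L1)] If two or more robots have a common task $S$ with $|S|\ge m$, then these robots together with $S$ are locked.
\item[(L2)] If $Q$ is locked and the task of $j$ contains $m$ robots of $Q$, then $Q\cup\{j\}$ is locked.
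\item[(L3)] If $Q$ is locked and the tasks of two robots each contain $j$ and $m$ robots of $Q$, then $Q\cup\{j\}$ is locked.
\item[(L4)] The union of two locked sets with three common robots is locked.
\end{enumerate}
Rules (L2) and (L3) follow from Lemma \ref{lem:rich}(b), since the two lines of sight in (L3) are not parallel.
Rule (L1) follows from Lemma \ref{lem:rich}(c) and (L2).
Rule (L4) holds because three non-collinear points determine a twist.

Let $q(\eta)=O(\eta^{-2})$ be the least number of cells in a partition of the unit sphere into sets of angular diameter at most $\eta$.
Put
\[
q_0=q(\pi/12),\qquad s=(m+1)\,q(\varepsilon),\qquad \gamma=\pi/6+2\varepsilon .
\]
At a frozen configuration, an axis \textit{serves} a task if it is within angle $\gamma$ of all the bearings to that task.
A task is \textit{narrow} if some axis is within $\pi/6$ of all these bearings.
We fix one such axis and call it the \textit{center} of the task.
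The pigeonhole principle gives the following.
\begin{enumerate}
\item[(P)] Any $q_0^3s$ robots contain $s$ robots that form a narrow task for each of up to three given other robots.
\end{enumerate}
A \textit{move} turns some cameras simultaneously, each along a shortest arc.

\subsection{Changing the Target of One Camera}

The next lemma is the source of the value $60^\circ$.
If two targets are at most $60^\circ$ apart, a camera can hold both.
Otherwise, robots in one target can watch the turning robot against the background of the other target.

\begin{lemma}
\label{lem:switch}
Freeze a configuration.
Let $S,S'$ be disjoint sets of $s$ robots, and let $j\notin S\cup S'$.
Suppose that a set $Q\supseteq S\cup S'$ is locked by served tasks of robots outside $\{j\}\cup S\cup S'$.
Suppose also that the current axis of $j$ serves $S$ and that the axis $u'$ would serve $S'$.
Then two moves of cameras in $\{j\}\cup S\cup S'$ bring the axis of $j$ to $u'$, and at every instant $Q\cup\{j\}$ is locked by served tasks.
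\end{lemma}
\begin{proof}
Choose $T\subseteq S$ of size $m+1$ whose bearings from $j$ are within $\varepsilon$ of a unit vector $e$.
Choose $T'\subseteq S'$ and $e'$ in the same way.

\emph{Case 1: $\angle(e,e')\le\pi/3$.}
The bisector of $e$ and $e'$ serves both $T$ and $T'$.
Turn $j$ to this bisector and then to $u'$.
Caps of radius $\gamma<\pi/2$ are convex, so $j$ serves $T$ during the first move and $T'$ during the second.
Rule (L2) applies throughout.

\emph{Case 2: $\angle(e,e')>\pi/3$.}
We find two helpers, in a way that is symmetric in $T$ and $T'$.
Assume that the second largest distance from $j$ to $T$ is at least the second largest distance from $j$ to $T'$.
The helpers are the two robots of $T$ farthest from $j$.
Let $B$ consist of the $m$ robots of $T'$ nearest to $j$.
Then $d_{jk}\le d_{jh}$ for each helper $h$ and each $k\in B$.

Fix a helper $h$ and put $\psi=\angle(\beta_{jh},e')\ge\pi/3-\varepsilon$.
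Let $I$ be the segment from $p_j$ to $p_j+d_{jh}e'$.
The triangle formed by $p_h$ and $I$ is isosceles with apex $p_j$.
So $I$ subtends at $p_h$ the angle
\[
(\pi-\psi)/2\le\pi/3+\varepsilon/2 .
\]
The distance from $p_h$ to $I$ is at least $d_{jh}\sin(\pi/3-\varepsilon)\ge0.8\,d_{jh}$.
Each $k\in B$ is within $\varepsilon d_{jh}$ of the point $p_j+d_{jk}e'\in I$.
Hence the bisector of the subtended angle is within
\[
\pi/6+\varepsilon/4+\arcsin(1.25\,\varepsilon)\le\gamma
\]
of the bearings from $h$ to $B\cup\{j\}$.

In the first move, both helpers turn to their bisectors while $j$ serves $S$, so (L2) applies.
In the second, the helpers serve $B\cup\{j\}$ while $j$ turns to $u'$, so (L3) applies.
Afterwards $j$ serves $S'$ and the helpers are released.
\end{proof}

\subsection{Sensing Plans}

Lemma \ref{lem:switch} requires targets whose own cameras are idle.
The following structure supplies them.
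Put $D=216$ and
\[
f=q_0^3s+2q_0+6D,\qquad n_1=17^3(2D+1)f,\qquad n_2=n_1+mq_0,\qquad N_0=n_1+D(f+3+n_2)+3 .
\]
These four numbers are $O(m\varepsilon^{-2})$.

\begin{definition}
A plan partitions $\mathcal V$ into districts, with a connected adjacency graph of maximum degree at most $D$.
Each district is partitioned into four parts.
\begin{enumerate}
\item A \emph{hub} $F$ of $f$ robots. It consists of a \emph{reserve} of $q_0^3s$ robots without tasks, $2q_0$ \emph{scanners} and $6D$ \emph{bridge robots}.
\item Three \emph{keepers}, each with task $F$.
\item At most $n_2$ \emph{sentinels}. The task of each is a set of $s$ robots of the reserve.
\item \emph{Passengers} without tasks, divided into at most $q_0$ groups. Each group is assigned $m$ sentinels of the district as \emph{references}, and two scanners of its own. The task of these scanners is the group together with its references.
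\end{enumerate}
Any two adjacent districts are joined by a \emph{bridge}: three bridge robots of one hub have as their common task $s$ robots of the other reserve.
Unused scanners and bridge robots have no task.
\end{definition}

Every plan locks $\mathcal V$.
Indeed, (L1) locks each hub with its keepers, and it locks each bridge with its task.
These sets merge by (L4).
The sentinels are added by (L2), and the passengers by (L3).
Note also that each hub has at least $3D$ unused bridge robots.

Given $\bm p$ satisfying (A3), we form districts as follows.
Take a maximal set of robot positions at mutual distances greater than $2\rho$, called \textit{sites}.
Assign each robot to a nearest site.
A district lies within $2\rho$ of its site and contains all robots within $\rho$ of it, so it has at least $N_0$ members.
Declare two districts adjacent if they contain robots at distance at most $\rho$.
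The adjacency graph is connected, and adjacent sites are at most $5\rho$ apart.
By comparing volumes, a ball of radius $5\rho$ contains at most $6^3=D$ sites.

A plan is \textit{fitted} to $\bm p$ if its districts arise in this way and all its tasks are narrow at $\bm p$.

\begin{lemma}
\label{lem:plan}
Every $\bm p$ satisfying (A3) has a fitted plan.
Suppose that an old plan is fitted to a configuration from which each robot has moved by at most $\rho$.
Then the new plan can be chosen so that:
\begin{enumerate}
\item[(i)] each new district meets at most $D$ old districts;
\item[(ii)] no new hub contains an old hub member, an old keeper or an old reference;
\item[(iii)] every new keeper is an old passenger.
\end{enumerate}
\end{lemma}
\begin{proof}
If there is no old plan, ignore the restrictions that refer to it.
An old district now lies within $3\rho$ of its old site.
If it meets a new district, the two sites are at most $5\rho$ apart, which proves (i).

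Work within one new district.
At most $D(f+3+mq_0)\le2Df$ of its robots are excluded by (ii).
Take a smallest closed ball containing at least $(2D+1)f$ of its robots, with center $c$ and radius $r>0$.
Choose the hub inside this ball, respecting (ii).

Call a robot of the district \textit{near} if it is within $4r$ of $c$, and \textit{far} otherwise.
We use a standard packing argument for smallest enclosing balls \cite{HarPeled}.
The ball of radius $4r$ is covered by $17^3$ balls of radius $r/2$.
By minimality, each contains fewer than $(2D+1)f$ robots of the district.
So at most $n_1$ robots are near.

At most $D(f+3+n_2)$ robots of the district are not old passengers.
By the choice of $N_0$, there are three far old passengers, and we make them keepers.
Their task is narrow because $\arcsin(1/4)<\pi/12$.

Sort the other far robots into $q_0$ classes according to their direction from $c$, using cells of diameter at most $\pi/12$.
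In a class with more than $m$ robots, choose $m$ references and let the rest form a group.
The bearing from a scanner to a far robot differs from that robot's direction from $c$ by less than $\pi/12$.
Hence the scanners' tasks are narrow.

The sentinels are the references, the members of the smaller classes, and the near robots outside the hub.
There are at most $n_2$ of them.
Finally, (P) supplies narrow tasks for the sentinels and the bridges.
\end{proof}

\subsection{Passing from One Plan to the Next}

\begin{lemma}
\label{lem:handover}
Freeze $\bm p$ and take old and new plans as in Lemma \ref{lem:plan}.
Suppose that all old tasks are served at $\bm p$.
Then at most $8n_2+8$ moves bring every camera with a new task to the center of that task, and at every instant $\mathcal V$ is locked by served tasks.
Robots that are passengers in both plans are never turned or given a task.
Every task used has at least $m$ members, all within $11\rho$ of the robot that holds it.
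\end{lemma}
\begin{proof}
For each old district, choose a new district that meets it.
We will build a \textit{temporary bridge} from that new hub to the old hub $F$.
It uses three unused bridge robots, and its task is a narrow set $F_0$ of $s$ robots in the reserve of $F$.
This is possible by (P) and Lemma \ref{lem:plan}(i).
Below, to \textit{take up} a task means to turn to its center.

\emph{Step 1.}
The new keepers take up their tasks.
They are old passengers, so the old plan holds meanwhile.

Now drop the tasks of those old sentinels that lie in new hubs.
None of them is an old reference, so the remaining old tasks still lock all other robots, including the new keepers.
Each new hub is locked with its three keepers by (L1).
By (L4), $\mathcal V$ is still locked, and no member of a new hub has a task.

\emph{Step 2.}
The new scanners, the new bridges and the temporary bridges take up their tasks.
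So do the new sentinels that are old passengers.
None of these robots had a task.

Let $H$ consist of all old and new hubs and keepers.
By (L1) and (L4), $H$ is now locked by the old and new keepers, the new bridges and the temporary bridges alone.
No member of an old or new reserve has a task.

\emph{Step 3.}
Each robot that is a sentinel in both plans passes from its old task to the center of its new task by Lemma \ref{lem:switch}, with $Q=H$.
All old references stay locked with $H$ throughout.
Hence the old scanners keep the old passengers locked.

\emph{Step 4.}
Every new sentinel now lies in $H$ or serves its new task.
So the new references are locked with $H$, and the new scanners lock all new passengers.
Thus $\mathcal V$ is locked using no old tasks except those of the old keepers.
Drop all other old tasks.
For each old hub $F$, the new sentinels in $F\setminus F_0$ take up their tasks.

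\emph{Step 5.}
Let $H'$ consist of the new hubs, the new keepers and all the sets $F_0$.
It is locked by the new keepers, the new bridges and the temporary bridges.
Shrink the task of each old keeper from $F$ to $F_0$.
Every new sentinel either lies in $H'$ or is added to it by (L2), so $\mathcal V$ is still locked.
Each old keeper that is a new sentinel now passes from $F_0$ to the center of its new task by Lemma \ref{lem:switch}, with $Q=H'$.

\emph{Step 6.}
The new sentinels in the sets $F_0$ take up their tasks.
The whole new plan is now served, and all other tasks are dropped.

In Steps 3 and 5, two robots can use Lemma \ref{lem:switch} simultaneously unless they share an old or a new district.
Each robot thus conflicts with at most $2n_2$ others.
Greedy coloring completes each of these steps in $2n_2+1$ rounds of two moves.
Each of the other four steps takes one move.

Finally, every task stays within one district, within two adjacent districts of one plan, or within an old and a new district that meet.
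Each district lies within $3\rho$ of its site, and the two sites involved are at most $5\rho$ apart.
This gives the bound $11\rho$.
\end{proof}

\subsection{The Steering Policy}

\begin{proof}[Proof of Theorem \ref{thm:angle}(a)]
Sample with period $\Delta=\varepsilon\delta/(2V)$.
By (A1), each bearing turns by at most $\varepsilon$ in a period.
Each robot moves by at most $\rho$, since (A3) implies $\delta\le\rho$.

At time $0$, choose a fitted plan, point its cameras at the centers of their tasks, and hold them for one period.
At each later sampling time $t_k$, the cameras with tasks are at the centers for a plan fitted to $\bm p(t_{k-1})$.
They are within $\pi/6+\varepsilon$ of their current bearings, so they serve that plan at $\bm p(t_k)$.
Apply Lemmas \ref{lem:plan} and \ref{lem:handover} at $\bm p(t_k)$, and execute the moves during $[t_k,t_{k+1}]$.

Consider a task served at the frozen configuration.
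Its true bearings are within $\gamma+\varepsilon=\pi/6+3\varepsilon<\phi/2$ of the axis.
Its true distances are at most $13\rho<\rho_r$.
So the graph \eqref{eq:camera} always contains a family of tasks that locks $\mathcal V$.
By (A2), the framework is IAR, whatever the remaining cameras see.

Each move turns a camera by at most $\pi$.
The angular speeds are therefore at most $\pi(8n_2+8)/\Delta=O(m\varepsilon^{-3}V/\delta)$.
Each district has at most $f+3+n_2$ robots that are not passengers.
A ball of radius $\rho_r$ meets at most $20^3$ districts of each of the two plans, which bounds the number of commanded cameras.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bearing}(a)]
Put $\varepsilon=\min\{1/10,(\phi-\pi)/10\}$.
Increase $m$ so that $m>q(\varepsilon)$, which only weakens (A2).
We modify the policy above so that every robot always sees two others.
Proposition \ref{prop:relation} and (A2) then give the claim.

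At the frozen configuration, a \textit{close pair} for $i$ consists of two robots within $11\rho$ of $i$ whose bearings differ by at most $3\varepsilon$.
An axis is \textit{safe} if it is within $\pi/2$ of one bearing of a close pair.
A safe axis sees both robots throughout the period, because $\pi/2+4\varepsilon<\phi/2$.
Every task contains a close pair, since $m>q(\varepsilon)$.
Hence an axis that serves a task is safe.

Add one move at the end of each period.
In it, each camera without a task turns toward one of two robots within distance $\rho$ whose bearings differ by at most $\varepsilon$.
Such robots exist by (A3).
This axis is safe now and at the next sampling time.
Choose the initial axes of idle cameras in the same way.

Every turn now starts and ends at a safe axis.
A turn made while serving a task is safe throughout.
Any other turn, from $u$ to $u'$, can be rerouted without affecting the locking argument.
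Let $e$ and $e'$ be bearings that witness the safety of $u$ and $u'$.
Follow shortest arcs from $u$ to $e$, then to $e'$, then to $u'$.
This route has length at most $2\pi$ and stays within $\pi/2$ of $e$ or $e'$, so it is safe.
\end{proof}

\begin{remark}
Suppose that the trajectory stays in a compact set of configurations in general position.
Then the angle rigidity eigenvalue is bounded away from zero, as assumed in \cite{Presenza2}.
Indeed, finitely many families of tasks lock $\mathcal V$, each has a continuous positive eigenvalue on that set, and extra edges cannot decrease it.
\end{remark}

\section{Rigidity Maintenance on a Fixed Graph}
\label{sec:fixed}

We now drop \eqref{eq:camera} and let $\mathcal G$ be an arbitrary fixed directed graph.
Let $\mathcal R(\mathcal G)\subset\R^{3N}$ be the open set of configurations at which it is IAR.
Any controller that maintains angle rigidity stays in one connected component of this set.
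We first show that $\mathcal R(\mathcal G)$ can be as complicated as the complement of any hypersurface defined over the integers.

\begin{proposition}
\label{prop:universal}
Let $g(z_1,\dots,z_n)$ be given by a formula in $+,-,\times$, the variables and the constant $1$.
One can construct in polynomial time a graph $\mathcal G$ and an affine map $\sigma:\R^n\to\R^{3N}$ with integer coefficients such that:
\begin{enumerate}
\item[(i)] $\sigma(z)\in\mathcal R(\mathcal G)$ whenever $g(z)\ne0$;
\item[(ii)] there is a continuous map $\tau:\mathcal R(\mathcal G)\to\{g\ne0\}$ with $\tau(\sigma(z))=z$ whenever $g(z)\ne0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We build a mechanism whose velocities perform arithmetic, in the spirit of the Sarrus linkage and von Staudt's constructions.
Along the way we impose several conditions on $\bm p$.
A configuration that meets them all is called \textit{regular}.

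\emph{Bodies and joints.}
A \textit{body} $B$ has a private \textit{core} of ten robots, some \textit{pins} that it may share with other bodies, and two private cameras.
These cameras see its core and its pins, which themselves see nobody.
We require the core to be rich, and no core robot or pin to be collinear with the two cameras.
By Lemma \ref{lem:rich}(c), the angles at these cameras are stationary exactly when $\bm v$ agrees with a twist $X_B$ on $B$.

A \textit{hinge} between $B$ and $B'$ is a pair of shared pins.
It says that $X_B-X_{B'}$ is a rotation about the line through them.
A \textit{zoom joint} is a new robot $i$ that sees both cores.
By Lemma \ref{lem:rich}(a) and (b), it forces $v_i=X_B(p_i)$ and makes $X_B-X_{B'}$ a multiple of the dilation about $p_i$.
Conversely, these conditions preserve the angles at $i$: after subtracting $X_B$, every robot seen by $i$ moves along its line of sight.

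A \textit{coupling} joins $B$ to $B'$ by a chain of four zoom joints and also by a chain of six hinges, through new intermediate bodies.
We require the four dilations to be linearly independent, and likewise the six rotations.
This holds generically, as the vertices and edges of a tetrahedron show.
The dilations then form a basis of the twists with $\omega=0$, and the rotations form a basis of those with $\kappa=0$.
So a coupling says exactly that $X_B-X_{B'}$ is constant, and it determines the intermediate twists uniquely.

\emph{Registers and slides.}
One body is the \textit{ground}, and we normalize its twist to zero.
Among its pins are \textit{anchors} labeled $o,a,b,c,0,1,\dots,n$.
Put $\nu_k=p_k-p_o$ for each anchor $k\ne o$.
A \textit{register} is a body coupled to the ground, so its twist is a constant $w\in\R^3$.
The ground counts as a register with $w=0$.

A \textit{slide} of type $k$ between registers $T,T'$ is a chain of bodies $T,C_1,C_2,T'$, with $C_1$ and $C_2$ new.
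Consecutive bodies share one new pin, at positions $y_0,y_1,y_2$.
Each $C_i$ is coupled to a new body that is hinged to the ground at the anchors $o$ and $k$.
Thus $X_{C_i}$ has $\kappa=0$ and $\omega=\theta_i\nu_k$, with an arbitrary constant term.
The pins give
\[
w'-w=\theta_1\,\nu_k\times(y_1-y_0)+\theta_2\,\nu_k\times(y_2-y_1).
\]
We require $\det[\nu_k,\ y_1-y_0,\ y_2-y_1]\ne0$.
The two cross products are then a basis of $\nu_k^\perp$.
So the slide imposes exactly
\begin{equation}
\nu_k^\top w=\nu_k^\top w',
\label{eq:slide}
\end{equation}
and it determines its internal twists uniquely.
Consequently, a regular configuration is IAR if and only if the equations \eqref{eq:slide} force all registers to vanish.

\emph{Arithmetic.}
Write $[k,l]=\det[\nu_c,\nu_k,\nu_l]$, and consider the determinants
\begin{equation}
[a,b],\qquad [a,0],\qquad [k,b]\quad(k=0,\dots,n).
\label{eq:brackets}
\end{equation}
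For each of them, add a \textit{guard} register, joined to the ground by slides of the three types involved.
The guards are forced to vanish exactly when all the determinants \eqref{eq:brackets} are nonzero.

Assume this, and confine every other register to the plane $\nu_c^\perp$ by a slide of type $c$ to the ground.
On this plane, use the coordinates $\xi=[0,b]\,\nu_a^\top w$ and $\zeta=[a,0]\,\nu_b^\top w$.
Modulo $\nu_c$ we have $[a,b]\nu_k\equiv[k,b]\nu_a+[a,k]\nu_b$.
Hence, for $k=0,\dots,n$, the functional $\nu_k^\top w$ is a nonzero multiple of $\xi+\tau_k\zeta$, where
\[
\tau_k=\frac{[a,k]\,[0,b]}{[a,0]\,[k,b]},\qquad \tau_0=1 .
\]
Put $\tau=(\tau_1,\dots,\tau_n)$.

A \textit{scalar} is a register on which a slide imposes $\zeta=0$.
We identify it with its value $\xi$.
Given scalars $x,x',x''$, two new registers $w,w'$ and five slides impose
\begin{gather*}
\xi(w)=0,\qquad (\xi+\zeta)(w)=x',\qquad \xi(w')=x,\\
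\zeta(w')=\zeta(w),\qquad (\xi+\tau_k\zeta)(w')=x''.
\end{gather*}
These equations determine $w$ and $w'$, and say exactly that $x''=x+\tau_kx'$.
With the ground as the scalar $0$, such relations define sums, negatives and multiples by $\tau_k$.

By induction on the formula, from a free scalar $x$ we obtain a scalar equal to $g(\tau)x$, with all intermediate scalars determined by $x$.
For a product, apply the two constructions in succession.
For a sum or difference, apply both to $x$ and combine the results.
One last relation imposes $g(\tau)x=0$, and this completes $\mathcal G$.
A regular configuration is IAR if and only if the determinants \eqref{eq:brackets} and $g(\tau)$ are all nonzero.

\emph{The map $\tau$.}
Let $\bm p\in\mathcal R(\mathcal G)$.
With the anchors fixed at distinct points, each regularity condition is the nonvanishing of a nonzero polynomial in the other positions.
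Since $\mathcal R(\mathcal G)$ is open, it contains a regular configuration with the same anchors as $\bm p$.
Hence the determinants \eqref{eq:brackets} and $g(\tau)$ are nonzero at $\bm p$.
So $\tau$ is a continuous map from $\mathcal R(\mathcal G)$ to $\{g\ne0\}$.

\emph{The map $\sigma$.}
Place $o,a,b,c$ at $0,e_1,e_2,e_3$.
Place anchor $k$ at $[1;z_k;k]$, where $z_0=1$.
Then all the determinants \eqref{eq:brackets} equal $1$, and $\tau=z$.
For $k\ge1$, anchor $k$ ranges over a line $L_k$.

We give all other robots fixed positions that make the configuration regular for every $z$.
The conditions that involve a moving anchor $k$ are ensured as follows.
No other robot lies on $L_k$.
In each body containing anchor $k$, the line through the two cameras is skew to $L_k$.
In each slide of type $k$, the three pins are non-collinear and share their first coordinate, so the slide determinant is a nonzero constant.

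After identifying these shared coordinates, we need polynomially many nonzero polynomials not to vanish.
Each has bounded degree and boundedly many variables.
Assign integers to the coordinates one at a time, keeping every polynomial nonzero.
Only polynomially many values are forbidden at each step, so this takes polynomial time.
\end{proof}

\begin{theorem}
\label{thm:pspace}
The following problem is PSPACE-complete: given a directed graph $\mathcal G$ and two rational configurations in $\mathcal R(\mathcal G)$, decide whether a continuous path in $\mathcal R(\mathcal G)$ joins them.
\end{theorem}
\begin{proof}
\emph{Membership.}
Multiply each row \eqref{eq:row} by $d_{ij}^3d_{ik}^3$.
This gives a matrix $\widetilde A(\bm p)$ with polynomial entries of degree five.
Let the seven columns of $M(\bm p)$ be a basis of twists evaluated at the robots.
The framework is IAR exactly when $\widetilde A^\top\widetilde A+MM^\top$ is invertible.
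So $\mathcal R(\mathcal G)$ is homeomorphic to
\[
\{(\bm p,Z):\ Z(\widetilde A^\top\widetilde A+MM^\top)=\bm I_{3N},\ \ d_{ij}^2>0\text{ for all }i\ne j\}.
\]
This set has an explicit description of polynomial size.
Whether two rational points lie in the same component of such a semialgebraic set can be decided in PSPACE \cite{Canny}.

\emph{Hardness.}
Take a 3-CNF formula with $n$ variables and $\ell\ge1$ clauses, none tautological, and two satisfying assignments.
It is PSPACE-complete to decide whether the assignments are joined by single-variable flips through satisfying assignments \cite{Gopalan}.

For $z\in\R^n$, give the two literals of variable $k$ the values $z_k$ and $1-z_k$.
Define
\[
h(z)=\sum_{\text{clauses }C}\ \prod_{L\in C}\bigl(1-L(z)\bigr),\qquad
g(z)=\bigl(1-8h(z)\bigr)\prod_{k=1}^n z_k(1-z_k).
\]
Let $U=\{z\in(0,1)^n:h(z)<1/8\}$.
The polynomial $g$ is nonzero on $U$ and vanishes on its boundary.
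So $U$ is a union of components of $\{g\ne0\}$.

Put $\mu=1/(16\ell)$, and represent an assignment by the corresponding point of $\{\mu,1-\mu\}^n$.
If two satisfying assignments differ by at most one flip, every clause has a literal that is true in both.
Then $h\le\ell\mu=1/16$ on the segment between their points, so this segment lies in $U$.

Conversely, at any $z\in U$, every clause has a literal of value greater than $1/2$.
So every rounding of $z$ to a nearest point of $\{0,1\}^n$ is satisfying.
These roundings form a subcube, which contains all roundings of points sufficiently close to $z$.
Their flip component is therefore locally constant on $U$.

Thus the two assignments are joined by flips exactly when their points $z,z'$ are joined in $\{g\ne0\}$.
By Proposition \ref{prop:universal}, this happens exactly when $\sigma(z)$ and $\sigma(z')$ are joined in $\mathcal R(\mathcal G)$.
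\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusions}

For dense, connected teams in general position, with bounded speed and a minimum separation, turning the cameras suffices to maintain angle rigidity above $60^\circ$ and bearing rigidity above $180^\circ$.
Neither value can be lowered.
In particular, $120^\circ$ cameras guarantee the first kind of rigidity along every admissible mission, but cannot guarantee the second for any team size.
When the graph is fixed instead, deciding whether a goal is reachable under angle rigidity is PSPACE-complete.

Several questions remain.
Our density constant is far larger than the size of present teams, and we have not tried to optimize it.
The smallest sufficient density for a given field of view is unknown.
We do not settle the cases $\phi=\pi/3$ and $\phi=\pi$ themselves.
Finally, our policy reads the true state and is not decentralized.
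Running it in closed loop with a distributed estimator, such as those of \cite{Presenza,Presenza2}, is a natural next step.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:rich}}

(a) Take $c$ as the origin.
The components of $X(x)\times x=w\times x+(\omega\times x)\times x$ have degree at most two.
They vanish on $S$, so they vanish identically.
The linear part gives $w=0$, and the quadratic part gives $\omega=0$.

For (b) and (c), we first attach a twist to each robot $i$ that sees $S$, as in the proof of \cite[Theorem 1]{Presenza}.
For each $j$ seen by $i$, put $\dot\beta_{ij}=P_{ij}(v_j-v_i)/d_{ij}$.
Then
\[
\dot\beta_{ij}^\top\beta_{ik}+\beta_{ij}^\top\dot\beta_{ik}=0
\]
for all $j,k$ seen by $i$, including $j=k$.
Since $S$ is rich, three of the bearings form a basis.
Let $\Omega$ be the linear map with $\Omega\beta_{ik}=\dot\beta_{ik}$ on this basis.
The displayed identity shows that $\Omega$ is skew-symmetric.
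It also shows that $\dot\beta_{ij}-\Omega\beta_{ij}$ is orthogonal to the basis, and hence zero, for every $j$.
Thus the twist $Y_i(x)=v_i+\Omega(x-p_i)$ has $\kappa=0$, and $v_j-Y_i(p_j)$ is parallel to $p_{ij}$ for every $j$ seen by $i$.

(b) By (a), $X-Y_i$ is a multiple of the dilation about $p_i$.
Both claims follow.

(c) Take $p_i$ as the origin and subtract $Y_i$ from $\bm v$.
Then $v_i=0$, and $v_j=\alpha_jp_j$ for $j\in S$, with scalars $\alpha_j$.
Write $Y_k(x)=w+\omega\times x$.
For $j\in S$, the vector $Y_k(p_j)$ lies in the span of $p_j$ and $p_k$.
So the polynomial
\[
Y_k(x)^\top(p_k\times x)=(w\times p_k)^\top x+(\omega^\top p_k)\|x\|^2-(\omega^\top x)(p_k^\top x)
\]
vanishes on $S$, and hence identically.
Its linear part gives $w=\alpha p_k$ for some $\alpha$.
Restricting its quadratic part to $p_k^\perp$ gives $\omega^\top p_k=0$, and then $\omega=0$.

Therefore $v_k=\alpha p_k$, and $\alpha_jp_j-\alpha p_k$ is parallel to $p_j-p_k$.
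Since $p_j$ and $p_k$ are linearly independent, $\alpha_j=\alpha$.
So $\bm v$ agrees with the twist $x\mapsto\alpha x$ on $S\cup\{i,k\}$. \hfill$\square$

\end{document}
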